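# Hourly Billing in the Smart Grid: the Exact Price of Anarchy under Convex Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case Price of Anarchy (PoA) of hourly proportional billing for every number $N\ge2$ of consumers and every bound $\varepsilon>0$ on the elasticity of prices. Prices are convex, nondecreasing and continuously differentiable, and the numbers of periods and appliances are unrestricted. For affine prices, Jacquot *et al.* (2017) gave the bound $1+\frac34\varepsilon$. The exact value has a closed form, is below $1+\frac12\varepsilon$, and equals $1+(2-\sqrt3)\varepsilon+O(\varepsilon^2)$ in the limit of many consumers. For $\varepsilon\ge2$, the exact value is $\big(\frac12+\frac12\sqrt{N(\varepsilon+1)/(N+\varepsilon)}\big)^{\varepsilon+1}$, which improves the bound of Roughgarden and Schoppmann for polynomial prices at every finite $N$. For $\varepsilon\le1$, we also solve the two-period case, which already accounts for at least two thirds of the worst-case excess cost.

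## I. Introduction

In a Demand Side Management program, consumers schedule flexible appliances, such as electric vehicles or heating, in response to a billing rule. The daily rule of Mohsenian-Rad *et al.* [1] leads to a socially optimal schedule. The hourly rule of Baharlouei *et al.* [2] shares the cost of each period among those who consume in it. It rewards flexibility, but its equilibria need not be optimal, and a provider needs to know how large the loss can be.

Jacquot, Beaude, Gaubert and Oudjane [3, Thm. 2] addressed this question for per-unit prices $a_1^h+a_2^h\ell$ and loads at most $\bar\ell^h$. Their bound is
$$\mathrm{PoA}\le 1+\tfrac34\varepsilon,\qquad \varepsilon=\max_h\frac1{1+a_1^h/(a_2^h\bar\ell^h)}. \tag{1}$$
The journal version [4] states a smaller bound when the periods are sufficiently similar. It leaves open both a tighter bound and an extension to other price functions.

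Hourly billing defines an atomic splittable congestion game. For such games, Cominetti, Correa and Stier-Moses [5] proved the bound $(3N+1)/(2N+2)$ with $N$ players and affine prices. Harks [6] improved their bounds for polynomial prices. Roughgarden and Schoppmann [7] then found the exact worst case when the number of players is unrestricted. For polynomials of degree $p$ with nonnegative coefficients, it is $3/2$ if $p=1$ and $\big((1+\sqrt{p+1})/2\big)^{p+1}$ if $p\ge2$. These constants do not improve when prices vary little over the feasible loads. That effect was quantified for nonatomic games in [8]. Charging games with large populations were compared with their nonatomic limit in [9].

We make two contributions. First, we give a PoA bound that depends jointly on $N$ and on the elasticity of prices, which is the quantity $\varepsilon$ of (1) in the affine case. It covers all smooth, convex, nondecreasing prices of bounded elasticity. It is strictly below (1) for $0<\varepsilon\le1$, strictly below the affine bound of [5] for $\varepsilon<1$, and strictly below the polynomial bound of [7] for every finite $N$. Second, we show that this bound is best possible for every $N\ge2$ and $\varepsilon>0$ when the numbers of periods and appliances are free. The same instances show that the refined bound stated in [4] fails for some values of $\varepsilon$.

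Sections II and III set up the game and the efficiency measure. Section IV states the main theorem and proves the upper bound. Section V builds the matching instances and treats short horizons. Section VI compares the bounds numerically.

## II. Energy Consumption Game

We use the model of [1], [3], with a set $\mathcal N$ of $N\ge2$ users and a finite set $\mathcal H$ of periods.

### A. Consumer constraints

User $n$ has a finite set of appliances. The energy $x_{na}^h$ given to appliance $a$ in period $h$ must satisfy
$$\sum_h x_{na}^h=E_{na},\qquad 0\le\underline x_{na}^h\le x_{na}^h\le\bar x_{na}^h .$$
The periods available to an appliance are those with $\bar x^h_{na}>0$, and they need not be consecutive. We assume that the constraints are feasible and that the total energy is positive. We write
$$\ell_n^h=\sum_a x_{na}^h,\qquad \ell^h=\sum_n\ell_n^h,\qquad \bar\ell^h=\sum_{n,a}\bar x_{na}^h ,$$
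and discard the periods with $\bar\ell^h=0$.

### B. System costs and hourly bills

The cost of period $h$ is $C_h(\ell)=\ell\,c_h(\ell)$. Throughout the paper, **the price $c_h$ is continuously differentiable, convex and nondecreasing on $[0,\bar\ell^h]$, and positive on $(0,\bar\ell^h]$.** User $n$ minimizes the bill
$$b_n(\mathbf x)=\sum_h\ell_n^h\,c_h(\ell^h).$$
The marginal cost of user $n$ in period $h$ is $c_h(\ell^h)+\ell_n^hc_h'(\ell^h)$. It is nondecreasing in $\ell_n^h$, so $b_n$ is convex in the variables of user $n$, and a Nash Equilibrium (NE) exists [10]. Uniqueness is studied in [4], [11] and is not needed here.

By convexity, $\mathbf x$ is an NE if and only if
$$\sum_h\big(c_h(\ell^h)+\ell_n^hc_h'(\ell^h)\big)(y_n^h-\ell_n^h)\ge0 \tag{2}$$
for every user $n$ and every feasible load vector $(y_n^h)_h$ of that user.

## III. Measuring Efficiency

The social cost is $\mathrm{SC}(\mathbf x)=\sum_nb_n(\mathbf x)=\sum_hC_h(\ell^h)$. Its minimum $\mathrm{SC}^*$ is positive.

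**Definition 1.** *Price of Anarchy.* The PoA of a game is the supremum of $\mathrm{SC}(\mathbf x)/\mathrm{SC}^*$ over its Nash Equilibria.

**Definition 2.** *Elasticity.* The elasticity of period $h$ is
$$\varepsilon_h=\sup_{0<\ell\le\bar\ell^h}\frac{\ell\,c_h'(\ell)}{c_h(\ell)} .$$

An affine price has $\varepsilon_h=\big(1+a_1^h/(a_2^h\bar\ell^h)\big)^{-1}\le1$, as in (1). A polynomial of degree $p$ with nonnegative coefficients has $\varepsilon_h\le p$. Elasticity does not depend on the units of load or price.

## IV. Hourly Proportional Billing: Exact Efficiency

### A. Main result

Let $\kappa=\frac{N-1}{4N}$. For $0<\varepsilon\le1$, define
$$P_N(\varepsilon)=1+\frac{2\kappa\varepsilon}{1-3\kappa\varepsilon+\sqrt{(1-\kappa)(1-\kappa\varepsilon^2)}}. \tag{3}$$
For $\varepsilon>1$, let $\sigma=\sqrt{N(\varepsilon+1)/(N+\varepsilon)}$ and $t_0=(1+\sigma)/2$, and define
$$P_N(\varepsilon)=\max_{t\ge t_0}\ \frac{t^{\varepsilon+1}}{1+(1+\varepsilon/N)\,t^\varepsilon(t-1)-\kappa\varepsilon\, t^{\varepsilon-1}}. \tag{4}$$

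**Theorem 1.** *Let $N\ge2$ and $\varepsilon>0$.*

*(i) Every game with $N$ users and $\max_h\varepsilon_h\le\varepsilon$ satisfies $\mathrm{PoA}\le P_N(\varepsilon)$.*

*(ii) The supremum of the PoA over these games, with any numbers of periods and appliances, equals $P_N(\varepsilon)$. Strictly increasing affine prices suffice to approach it if $\varepsilon\le1$. Such prices together with multiples of $\ell^\varepsilon$ suffice if $\varepsilon>1$.*

*(iii) If $\varepsilon\ge2$, then*
$$P_N(\varepsilon)=\left(\frac12+\frac12\sqrt{\frac{N(\varepsilon+1)}{N+\varepsilon}}\right)^{\varepsilon+1}.$$

In particular, $P_N(p)$ is the exact worst case for $N$ users and polynomial prices of degree at most $p$ with nonnegative coefficients. The value of [7] is its limit as $N\to\infty$.

The denominator in (3) is at least $2-4\kappa$. In the setting of (1), we therefore get
$$\mathrm{PoA}\le P_N(\varepsilon)\le1+\frac{N-1}{2(N+1)}\,\varepsilon .$$
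At $\varepsilon=1$ the last inequality is an equality and gives the bound of [5]. For $\varepsilon\le1$, the value $P_N(\varepsilon)$ increases with $N$ to
$$P_\infty(\varepsilon)=1+\frac{2\varepsilon}{4-3\varepsilon+\sqrt{12-3\varepsilon^2}}=1+(2-\sqrt3)\,\varepsilon+O(\varepsilon^2). \tag{5}$$

The proof of (i) uses only that each user independently chooses a nonnegative load vector in a compact convex set, and that the total load never exceeds $\bar\ell^h$. It therefore also covers ramping constraints and general atomic splittable congestion games.

### B. Reduction to a single period

We follow the variational approach of [5], [6], formalized as local smoothness in [7]. Take an NE with loads $\ell_n^h$ and an optimal profile with loads $y_n^h$. Fix a period, drop the index $h$, and put
$$y=\sum_ny_n,\qquad Q=\sum_n\ell_n(y_n-\ell_n).$$
Let $P=P_N(\varepsilon)$. We will find $\theta\ge1$, depending only on $N$ and $\varepsilon$, such that
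$$\ell c(\ell)+\theta\big[(y-\ell)c(\ell)+Qc'(\ell)\big]\le P\,y\,c(y). \tag{6}$$
By (2), the bracket has a nonnegative sum over the periods. Summing (6) then gives $\mathrm{SC}(\mathbf x)\le P\,\mathrm{SC}^*$, which is (i). In the notation of [7], the smoothness parameters are $\lambda=P/\theta$ and $\mu=1-1/\theta$.

We need two estimates of $Q$. The first is of the kind used in [5], [6]. The second involves the load after a *single* user deviates. This load is also at most $\bar\ell$, which is the observation behind (3).

**Lemma 1.** *Let user $j$ maximize $y_n-\ell_n$, and let $z=\ell-\ell_j+y_j$. Then $0\le z\le\bar\ell$, and*
$$Q\le\kappa y^2+\ell(y-\ell)/N, \tag{7}$$
$$Q+y(\ell-y)\le\kappa z^2-(z-\ell)^2. \tag{8}$$

*Proof.* Write $\ell_n=\ell/N+\xi_n$ and $y_n=y/N+\zeta_n$. Then
$$Q-\frac{\ell(y-\ell)}N=\sum_n\xi_n(\zeta_n-\xi_n)\le\frac14\sum_n\zeta_n^2=\frac14\Big(\sum_ny_n^2-\frac{y^2}N\Big)\le\kappa y^2,$$
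which is (7).

The profile in which only user $j$ switches to the optimal schedule is feasible and has load $z$. Hence $0\le z\le\bar\ell$. Put $\delta_n=y_n-\ell_n$, $d=\delta_j$ and $e=-\sum_{n\ne j}\delta_n$. Then $d=z-\ell$, $y=z-e$ and $\ell-y=e-d$. By the choice of $j$ and the Cauchy–Schwarz inequality,
$$Q=\sum_ny_n\delta_n-\sum_n\delta_n^2\le yd-d^2-\frac{e^2}{N-1}.$$
Therefore
$$Q+y(\ell-y)\le ze-\frac N{N-1}e^2-d^2\le\kappa z^2-d^2. \qquad\blacksquare$$

### C. Proof of the upper bound for $\varepsilon\le1$

Put $r=1/\varepsilon-1\ge0$, and define $\beta>0$ by
$$\beta r+2\sqrt{(1-\kappa)(1+\beta)}=2. \tag{9}$$
The left side is increasing in $\beta$, unbounded, and less than $2$ at $\beta=0$. So $\beta$ exists and is unique. Moreover $(1-\kappa)(1+\beta)\le1$, which gives $\beta<1/3$.

Squaring (9) shows that $\beta$ is the smallest positive root of $r^2\beta^2-4(1+r-\kappa)\beta+4\kappa$, namely
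$$\beta=\frac{2\kappa\varepsilon}{1-\kappa\varepsilon+\sqrt{(1-\kappa)(1-\kappa\varepsilon^2)}} .$$
Thus $P=1/(1-\beta)$. Equation (9) also gives the identity
$$\beta\ell(rz+\ell)-\kappa z^2+(z-\ell)^2=\big(\sqrt{1-\kappa}\,z-\sqrt{1+\beta}\,\ell\big)^2. \tag{10}$$

Take $\theta=P$. After division by $P$, inequality (6) becomes
$$y\big(c(\ell)-c(y)\big)+Qc'(\ell)\le\beta\,\ell c(\ell). \tag{11}$$
Choose the unit of load so that $\bar\ell=1$. The elasticity bound gives $c(1)\ge(1+r)c'(1)$. By convexity,
$$c(\ell)\ge c(1)-(1-\ell)c'(1)\ge(r+\ell)c'(1)\ge(r+\ell)c'(\ell).$$
Using convexity, then (8) and (10), and finally $z\le1$, we bound the left side of (11) by
$$c'(\ell)\big[y(\ell-y)+Q\big]\le\beta\ell(rz+\ell)c'(\ell)\le\beta\ell(r+\ell)c'(\ell)\le\beta\ell c(\ell). \qquad\blacksquare$$

### D. Proof of the upper bound for $\varepsilon>1$

Write $p=\varepsilon$, $\nu=\sqrt N$ and $t_1=(1+\nu)/2$. Since $1<\sigma<\nu$, we have $1<t_0<t_1$. Define
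$$G(t)=\kappa+\frac{t(1-t)}N,$$
$$W(t)=t^p(t-1)-pt^{p-1}G(t)=t^{p-1}\Big[\Big(1+\frac pN\Big)t(t-1)-p\kappa\Big].$$
The function $G$ is concave and nonnegative on $[0,t_1]$, with $G(t_1)=0$ and $G'(t_1)=-1/\nu$. The function $W$ vanishes at $t_0$ and is positive beyond it.

The ratio in (4) is $R(t)=t^{p+1}/(1+W(t))$. We have $R(t_0)=t_0^{p+1}>1$, whereas $R(t)\to N/(N+p)<1$ as $t\to\infty$. So the maximum $P$ is attained at some $t_*\ge t_0$. Put
$$\psi(t)=\frac{W'(t)}{(p+1)t^p}=\Big(1+\frac pN\Big)\Big(1-\frac p{(p+1)t}\Big)-\frac{p(p-1)\kappa}{(p+1)t^2}.$$
This function is strictly increasing on $(0,\infty)$. Differentiating the second expression of $W$ at $t_0$, and the first at $t_1$, gives
$$\psi(t_0)=\frac1{\sigma t_0},\qquad t_1\psi(t_1)=t_1-1+\frac{1+p/\nu}{p+1}. \tag{12}$$
We take $\theta=1/\psi(t_*)>0$, and set $A(t)=\theta-(\theta-1)t$ and
$$\Phi(t)=t^{p+1}-\theta W(t)=A(t)t^p+\theta pt^{p-1}G(t).$$

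**Lemma 2.** *We have $t_*\le t_1$ and $1<\theta\le\min(P,\sigma^2)$. Moreover $\Phi\le P$ on $(0,\infty)$ and $\Phi'(t_1)\le0$. If $p\ge2$, then $t_*=t_0$.*

The last assertion proves Theorem 1(iii).

*Proof.* The derivative $R'$ has the sign of $1-R\psi$. Optimality of $t_*$ gives $\theta\le P$, with equality if $t_*>t_0$. Also $\theta\le1/\psi(t_0)=\sigma t_0\le\sigma^2$.

By the weighted AM–GM inequality, and since $t_1\ge\sqrt\nu$,
$$\frac{1+p/\nu}{p+1}\ge\nu^{-p/(p+1)}\ge\nu^{-p/2}\ge t_1^{-p}.$$
As $t_1/R(t_1)=t_1-1+t_1^{-p}$, equation (12) yields $\psi(t_1)\ge1/R(t_1)\ge1/P$. Either $t_*=t_0$ or $\psi(t_*)=1/P$, and in both cases $t_*\le t_1$. Equation (12) also shows that $\psi(t_1)<1$, so $\theta>1$.

Next, $\Phi'(t)=(p+1)t^p\big(1-\psi(t)/\psi(t_*)\big)$. Hence $\Phi$ is maximal at $t_*$, and $\Phi'(t_1)\le0$. Since $(P-\theta)W(t_*)=0$, its maximum is $t_*^{p+1}-PW(t_*)=P$.

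Finally, if $t_*>t_0$, then $t_0^{p+1}\le P=\theta<\sigma t_0$, so $t_0^p<\sigma$. This is impossible for $p\ge2$, because $t_0^2\ge\sigma$. ∎

We now prove (6). If $y=0$, its left side is nonpositive, since $Q\le0$ and $\theta>1$. Otherwise, choose units so that $y=1$ and $c(1)=1$, and write $t=\ell$. By (7), it suffices to show that
$$L:=A(t)c(t)+\theta G(t)c'(t)\le P .$$
The elasticity bound makes $c(w)/w^p$ nonincreasing. Thus $c(w)\le w^p$ for $1\le w\le\bar\ell$.

*Case $0\le t\le1$.* Here $1\le A(t)\le\theta$ and $0\le c'(t)\le c'(1)\le p$. Convexity gives $c(t)\le1-(1-t)c'(t)$, so
$$L\le A(t)+c'(t)\big[\theta G(t)-(1-t)A(t)\big].$$
The right side is affine in $c'(t)$, so we need only check the values $0$ and $p$. At $0$ it is at most $\theta\le P$. At $p$ it equals
$$\Phi(1)+(1-t)\big[\theta-1-pA(t)+\theta pt/N\big].$$
The last bracket is at most $\theta(1+p/N)-(p+1)=(1+p/N)(\theta-\sigma^2)\le0$. Since $\Phi(1)\le P$, we get $L\le P$.

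*Case $1\le t\le t_1$.* Here $G(t)\ge0$ and $c'(t)\le pc(t)/t$. Therefore
$$L\le c(t)t^{-p}\Phi(t)\le c(t)t^{-p}P\le P.$$

*Case $t>t_1$.* Put $\Delta=t-t_1$. Concavity gives $G(t)\le-\Delta/\nu$. If $A(t)\le0$, then $L\le0$. Otherwise $0<A(t)\le A_1:=A(t_1)\le1$, and
$$L\le A(t)\big[c(t)-(t-w)c'(t)\big],\qquad\text{where } w=t-\frac{\theta\Delta}{\nu A_1}<t .$$
If $w\le1$, the bracket is at most $c(t)-(t-1)c'(t)\le c(1)=1$, so $L\le1$.

If $w>1$, the bracket is at most $c(w)\le w^p$. Apply $1+s\le\exp(s)$ to the positive ratios $A(t)/A_1$ and $w/t_1$. This gives
$$L\le A(t)w^p\le A_1t_1^p\exp\left(\Delta\Big[-\frac{\theta-1}{A_1}+\frac p{t_1}\Big(1-\frac\theta{\nu A_1}\Big)\Big]\right).$$
We have $A_1t_1^p=\Phi(t_1)$, and the bracket in the exponent equals $\Phi'(t_1)/\Phi(t_1)\le0$. Hence $L\le\Phi(t_1)\le P$. This completes the proof of Theorem 1(i). ∎

## V. Hourly Proportional Billing: Worst-Case Instances

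### A. A chain of periods

Layered instances with geometric scales are a classical source of lower bounds; see [12] and, for splittable games, [7]. Here each layer has one period per user. Every user is the large consumer in one period of the layer and a small consumer in the others, so the same $N$ users serve for all layers.

**Lemma 3.** *Let $u,v,d>0$, and put $e=(N-1)v$, $\ell=u+e$ and $y=u+d$. Let $c$ be a price with elasticity at most $\varepsilon$ on $[0,y+e]$, and let $C(t)=tc(t)$. Put*
$$M=c(\ell)+uc'(\ell),\qquad m=c(\ell)+vc'(\ell),\qquad\omega=\frac{me}{Md}.$$
*Assume $\omega\ge1$. For $K\ge1$, let $S_K=\sum_{k=1}^K\omega^k\ge K$. Among games with $N$ users, $NK+1$ periods and elasticities at most $\varepsilon$, the supremum of the PoA is at least*
$$\frac{C(\ell)}{C(y)+me-Md+me/S_K}. \tag{13}$$

*Proof.* Put $s_k=(e/d)^k$ and $\pi_k=(m/M)^k$, so that $s_k\pi_k=\omega^k$.

*Periods.* For $1\le k\le K$ and $j\in\mathcal N$, period $(k,j)$ has price $t\mapsto\pi_kc(t/s_k)$. A final period $f$ has price $t\mapsto\pi_Km+\eta t$, with $\eta>0$.

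*Appliances.* User $n$ has appliances numbered $k=0,\dots,K$. The following rules define the upper bounds of appliance $k$, together with a profile $\mathbf x$.

- If $k\ge1$, it may use each period $(k,j)$ with $j\ne n$. Its bound there is $s_kv$, and it consumes $s_kv$.
- If $k<K$, it may use the *target* period $(k+1,n)$. Its bound there is $s_{k+1}y$, and it consumes $s_{k+1}u$.
- If $k=K$, its target is $f$. Its bound there is $s_Ke$, and it consumes $0$.

All other upper bounds and all lower bounds are zero. The required energy of an appliance is its total consumption in $\mathbf x$. This is $s_1u$ for $k=0$, $s_ke+s_{k+1}u=s_{k+1}y$ for $0<k<K$, and $s_Ke$ for $k=K$.

We have $\bar\ell^{(k,j)}=s_k(y+e)$, so period $(k,j)$ has elasticity at most $\varepsilon$. The same holds for $f$ when $\eta$ is small.

*Equilibrium.* In $\mathbf x$, period $(k,j)$ carries the load $s_k\ell$. The marginal cost there is $\pi_kM$ for user $j$ and $\pi_km$ for the other users. In $f$ it is $\pi_Km$. Since $\pi_{k+1}M=\pi_km$, each appliance faces the same marginal cost in all its available periods. Thus (2) holds with equality, and $\mathbf x$ is an NE of cost $NS_KC(\ell)$.

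*Comparison.* Moving all the energy of every appliance to its target is feasible. Period $(k,j)$ then carries at most $s_ky$, and $f$ carries $Ns_Ke$. Hence
$$\mathrm{SC}^*\le NS_KC(y)+N\omega^Kme+\eta(Ns_Ke)^2.$$
Finally, $(me-Md)S_K=me(1-1/\omega)S_K=me(\omega^K-1)$. Substituting and letting $\eta\to0$ gives (13). ∎

### B. Proof of Theorem 1(ii)

We choose data with $\omega\ge1$ and $C(\ell)/\big(C(y)+me-Md\big)=P_N(\varepsilon)$. The result then follows from Lemma 3 as $K\to\infty$.

*Case $\varepsilon\le1$.* With $r$ and $\beta$ as in Section IV-C, take
$$c(t)=r+t,\quad \ell=\sqrt{\frac{1-\kappa}{1+\beta}},\quad v=\frac1{2N},\quad u=\ell-2\kappa,\quad d=1-\ell .$$
Then $e=2\kappa$, $e+v=\frac12$ and $y+e=1$. The elasticity of $c$ on $[0,1]$ is $\varepsilon$.

Since $(1-\kappa)(1+\beta)\le1$, we have $1-\kappa\le\ell<1$. So $u>0$ and $0<d\le e/2$. Also $3m-2M=r+2e+3v-\ell=r+1+v-\ell>0$. Together these give $\omega\ge4/3$. Expanding, and using (10) with $z=1$,
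$$C(\ell)-C(y)-me+Md=e(y-v)-d^2=\kappa-(1-\ell)^2=\beta C(\ell).$$
The ratio is therefore $1/(1-\beta)=P_N(\varepsilon)$.

*Case $\varepsilon=p>1$.* Take
$$c(t)=t^p,\quad v=\frac{2t_*-1}{2N},\quad u=\frac12+v,\quad d=\frac12-v .$$
Lemma 2 gives $1<2t_*-1\le\sqrt N<N$, so $u,v,d>0$. We have $\ell=t_*$, $y=1$ and
$$ud-ve=\tfrac14-Nv^2=G(t_*).$$
Consequently
$$me-Md=t_*^p(t_*-1)-pt_*^{p-1}G(t_*)=W(t_*)\ge0 .$$
So $\omega\ge1$, and the ratio is $R(t_*)=P_N(\varepsilon)$. ∎

**Remark 1.** In these games, two appliances of the same user never share a period. Giving each appliance to a separate user leaves its marginal costs unchanged, and so preserves the NE. When the number of users is unrestricted, one appliance per user therefore suffices to approach $\sup_NP_N(\varepsilon)$.

### C. Short horizons

The chain uses many periods. For $\varepsilon\le1$, most of the loss is already present with two. Let $P_{N,H}(\varepsilon)$ be the supremum in Theorem 1(ii) restricted to games with at most $H$ periods.

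**Theorem 2.** *Let $N\ge2$ and $0<\varepsilon\le1$. Then $P_{N,2}(\varepsilon)=1/(1-\kappa\varepsilon)$. For all $H\ge2$ and $K\ge1$,*
$$P_{N,H}(\varepsilon)-1\ge\tfrac23\big(P_N(\varepsilon)-1\big),\qquad \frac1{P_{N,NK+1}(\varepsilon)}\le\frac1{P_N(\varepsilon)}+\Big(\frac34\Big)^K .$$

*Proof.* Take an NE and an optimum of a two-period game, and label the periods so that $y^1\le\ell^1$. The feasible loads of each user in period 1 form an interval. We can therefore split the optimal total $y^1$ so that $y_n^1\le\ell_n^1$ for all $n$, and then $y_n^2\ge\ell_n^2$ for all $n$. By (2) and convexity,
$$\mathrm{SC}(\mathbf x)-\mathrm{SC}^*\le\sum_hc_h'(\ell^h)\big[Q_h+y^h(\ell^h-y^h)\big].$$
In period 2 we have $Q\le\ell(y-\ell)$, so the bracket is nonpositive. In period 1 we have $z\le\ell$, so (8) bounds the bracket by $\kappa(\ell^1)^2$. The sum is at most $\kappa\varepsilon\,\mathrm{SC}(\mathbf x)$, which gives $P_{N,2}(\varepsilon)\le1/(1-\kappa\varepsilon)$.

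For the converse, let $r=1/\varepsilon-1$ and $v=1/(2N)$. Give the two periods the prices $r+t$ and $r+1+v+\eta t$. One user needs $1-2\kappa$ and may use only period 1, with that amount as upper bound. Each other user needs $v$ and has bound $v$ in both periods. For small $\eta$, both elasticities are at most $\varepsilon$.

Putting all the load in period 1 is an NE of cost $r+1$. Moving the $N-1$ flexible users to period 2 gives the cost $r+1-\kappa+O(\eta)$. The ratio tends to $1/(1-\kappa\varepsilon)$ as $\eta\to0$.

The first inequality of the theorem need only be checked for $H=2$. By (3), it reduces to
$$1+5\kappa\varepsilon\le3\sqrt{(1-\kappa)(1-\kappa\varepsilon^2)}.$$
The left side is at most $9/4$ and the right side is at least $9/4$.

For the second inequality, use (13) with the data of Section V-B. There $v\le\frac14$, $e\le\frac12$ and $c(\ell)\ge\ell\ge\frac34$. Hence $me\le\frac43c(\ell)\cdot\frac23\ell\le C(\ell)$, while $S_K\ge(4/3)^K$. ∎

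## VI. Numerical Comparison

Theorem 2 of [4], in its arXiv version, considers one appliance per user and affine prices with positive coefficients. With $\varepsilon=\max_h\varepsilon_h$, it assumes $\varepsilon_h^{-2}\le\varepsilon^{-2}+2+\sqrt{1+\varepsilon^{-2}}$ for all $h$, and states that
$$\mathrm{PoA}\le J(\varepsilon):=\tfrac12\Big(1+\sqrt{1+\varepsilon^2}+\tfrac\varepsilon2\Big).$$
Table I evaluates this expression, the bound (1) and the exact values. The experiments of [3] use $N=30$.

**Table I.** Earlier bounds and exact worst cases. A dagger marks a stated bound that is not valid.

| $\varepsilon$ | Bound (1) | $J(\varepsilon)$ | $P_2$ | $P_{30}$ | $\lim_N P_N$ |
|---|---|---|---|---|---|
| 0.1 | 1.0750 | 1.0275† | 1.0132 | 1.0269 | 1.0279 |
| 0.25 | 1.1875 | 1.0779 | 1.0340 | 1.0718 | 1.0748 |
| 0.5 | 1.3750 | 1.1840 | 1.0721 | 1.1631 | 1.1708 |
| 0.9 | 1.6750 | 1.3977† | 1.1452 | 1.3855 | 1.4097 |
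| 1 | 1.7500 | – | 1.1667 | 1.4677 | 1.5000 |
| 2 | – | – | 1.3764 | 2.3982 | 2.5490 |
| 3 | – | – | 1.6447 | 4.4629 | 5.0625 |

The additional assumption of [4] does not lower the worst case. To see this, fix $\varepsilon<1$ and take the games of Section V-B with one appliance per user, as in Remark 1. Every period $(k,j)$ has elasticity exactly $\varepsilon$. Each appliance that may use $f$ already has a bound there equal to its whole energy, so raising that bound changes no feasible set. Raise it until $\varepsilon_f=\varepsilon$, which the model of [4] allows. All elasticities are then equal, and the assumption holds.

The exact worst case under that assumption is thus $P_\infty(\varepsilon)$. Wherever $J$ is a valid bound, ours is at least as small and needs no such assumption. The bound $J$ fails at $\varepsilon=0.9$. It also fails for all sufficiently small $\varepsilon$, by (5), because $J(\varepsilon)=1+\varepsilon/4+O(\varepsilon^2)$ and $2-\sqrt3>1/4$. The original bound (1) remains true, since it follows from Theorem 1.

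## VII. Conclusion

We obtained the exact worst-case efficiency of hourly billing under smooth, convex, nondecreasing prices, as a function of the number of users and the elasticity of prices. With 30 users and elasticity $1/4$, an equilibrium costs at most $7.2\%$ more than the optimum. The bound (1) allowed $18.75\%$ and covered affine prices only.

The upper bound holds for every horizon and any number of appliances, but its tightness at fixed $N$ uses many periods and several appliances per user. The exact values for a fixed horizon $H\ge3$, and for a fixed number of single-appliance users, are left open.
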